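# Economically Viable Randomness in Pure Strategies: The Exact Profit Bound, and Unbounded Jackpots from Pledges

Claude

*Autonomous unpublished manuscript*

## Abstract

Yakira, Asayag, Grayevsky and Keidar built a blockchain randomness source from $n$ unit deposits. They proved that following their protocol is a coalition-proof Nash equilibrium if no player owns more than $n/3$ coins and tampering yields less than $n/3$ coins. We determine how much the same deposits can protect. We keep their assumptions of pure strategies, simultaneous moves, a fixed transaction order, and no collusion through secure computation. Coins are divisible, and every player owns at most $W<n$ of them.

Among commit-reveal sources without time-locks, the largest sustainable profit from tampering is exactly $n-W$ if $W<n/3$, and $\lceil (n-W)/2\rceil$ otherwise. The construction for $W<n/3$ uses a modulo game, which depends essentially on pure strategies and simultaneous moves.

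The limit disappears if the application pledges its pot to whoever proves an early leak. Unit deposits then secure a jackpot of any size, for every $W<n$ and without a modulo game, provided that refunds after a timeout are capped at $n-W$ coins. If $W\le\sqrt n/2$, the cap can be raised to a fraction $(n-W)/(n+W)$ of the pot.

## 1 Introduction

### 1.1 Motivation and Goal

A lottery that runs as a smart contract needs random bits that nobody can see early and nobody can suppress. The contract cannot sample these bits itself, and those who sample them on its behalf may have a stake in the result.

Yakira et al. [15] formalized this task as *economically viable randomness* (EVR). In their source, players deposit one coin for each of $n$ shares of a random secret. Anyone who learns the secret too early may *inform* and collect all the deposits. Their main theorem states that honest behavior is a *coalition-proof Nash equilibrium* (CPNE), even when players can sign side contracts. It assumes that each player owns at most $n/3$ coins and that the illicit profit available from the application is below $P=n/3$.

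Every coin of jackpot thus requires three coins of collateral. Later work has studied informing in greater generality (Section 8), but we know of no improvement to this bound in their model. Our goal is to find the best possible bound, and to identify what must change in order to exceed it.

### 1.2 Contributions

All results concern pure strategies in the model of [15], with divisible coins and with each player's wealth bounded by an integer $W<n$. We write $M=\lceil n/W\rceil$.

**The exact bound.** For applications restricted only by a profit bound $P$, as in [15], the best that a commit-reveal source without time-locks can sustain is

$$
P^*=\begin{cases} n-W & \text{if } W<n/3,\\ \lceil (n-W)/2\rceil & \text{if } n/3\le W<n\end{cases}
$$

(Corollary 2). The bound of [15] is therefore optimal at the single point $W=n/3$. For every smaller $W$ it can be more than doubled, and it can be almost tripled when $W\ll n$. The source for $W<n/3$ awards confiscated deposits through a modulo game, which we call a *draw*. The draw leans on pure strategies and simultaneous moves much more heavily than the original protocol does.

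**Jackpots of any size.** Suppose that all illicit profit comes out of a pot of $J$ coins, and that the application *pledges* this pot to the informant. Honest behavior is then a CPNE for every $J$ and every $W<n$, provided that a timeout triggers refunds of at most $n-W$ coins. No draw is needed. The players still deposit one coin per share, and the pledge is never spent in equilibrium.

**Refunds.** Two further rules allow a pledging application to refund much more after a timeout (Corollary 1).

| Rule | Wealth bound | Pot that can be fully refunded | Refund for an arbitrary pot $J$ |
|---|---|---|---|
| Burn | $W<n$ | $J\le n-W$ | up to $n-W$ coins |
| Rescue | $W\le\sqrt n/2$ | $J<\frac{(n-W)^2}{2W}-n(W-1)$ | $\frac{n-W}{n+W}\,J$ |
| Draw | $W<n/3$ | $J\le (M-3)(n-W)$ | $\frac{M-3}{M-2}\,J$ |

**Upper bounds.** Section 6 considers arbitrary sources without time-locks that pay an informing pledge to a single player. In this class, a profit above $n-W$ from learning the secret early cannot be sustained without a pledge. Moreover, a full refund requires $J\le Mn$, and as $J\to\infty$ a fraction of at least $1/(M+1)$ must go unrefunded. The draw is therefore asymptotically optimal when $W=o(n)$. The rescue rule is within a factor $2+o(1)$ of both limits when $W=o(\sqrt n)$.

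## 2 Model

We use the smart contract platform of [15]. It has a public log of transactions and a deterministic state machine. Every transaction is issued by an *externally owned account* (EOA), whose coins only its owner can move. Transactions sent at the same time are executed in a fixed order.

There are $N$ players. Player $i$ deposits an integer number $a_i\ge1$ of coins with the service and keeps $e_i\ge 0$ *external coins*. For a set $C$ of players let $a(C)=\sum_{i\in C}a_i$, and let $n=a([N])$. We assume that

$$
a_i+e_i\le W\qquad\text{for all } i\in[N], \tag{1}
$$

where $W<n$ is an integer known to the designer. The decentralization assumption of [15] is the case $W=n/3$.

At registration, players may place their external coins, and their claims to returned deposits, in *side contracts*. These contracts may transfer or burn the coins as a function of anything on the log.

Players also have private channels. As in [15], a player who is sent enough shares counts as knowing the secret. An instance may additionally contain *opt-in* channels, which deliver a message only if the recipient has chosen to listen. Encryption under a key that the recipient generates only if she joins a conspiracy is an example.

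We allow real payoffs, whereas [15] uses integers. Our positive results hold in both cases. Divisibility matters only for Theorem 2(i).

## 3 Problem Definition: EVR with Pledges

A source first commits to a random value $x$. The application names a condition, such as the end of ticket sales, and the *pending phase* lasts until that condition holds. The source should then *deliver* $x$ to the application.

*Secrecy* breaks if a player can compute $x$ while she can still send a transaction in the pending phase. *Robustness* breaks if $x$ is not delivered. *Informing* means presenting $x$ to the service during the pending phase. A run with neither informing nor delivery is a *timeout*.

The application may lock a *pledge* of $\beta\ge0$ coins. It forfeits the whole pledge upon informing, and it forfeits $\gamma\in[0,\beta]$ coins if the reveal deadline is missed. Otherwise it forfeits nothing. We count payments from a pledge as payments of the service. *Illicit profit* is any other gain from the application beyond what an ideal source would give.

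**Definition 1 (Correct usage).** An application obeys the bounds $(P_{\rm st},P_{\rm inf},P_{\rm to})$ if the following hold.

- **CU1.** A failed commitment yields no illicit profit.
- **CU2.** The total illicit profit is at most $P_{\rm inf}$ after informing, and at most $P_{\rm to}$ after a timeout.
- **CU3.** If secrecy breaks and $x$ is delivered, the total illicit profit plus any forfeited pledge is at most $P_{\rm st}$.
- **CU4.** If secrecy holds and $x$ is delivered, there is no illicit profit.

An application that is correct in the sense of [15] obeys the bounds $(P,P,P)$ with $\beta=\gamma=0$. As in that paper, CU4 excludes stealing through a secure computation in which no participant learns $x$.

## 4 The Service

### 4.1 Background – Escrow-DKG

We retain the commit phase of [15], which runs Escrow-DKG [16] with a threshold $t$. A successful run publishes $X=g^x$ and gives each player one share per deposited coin. Any $t+1$ shares determine $x$, while $t$ shares do not allow $x$ to be computed. Individual shares can be checked against public commitments [5].

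Under CU1 nothing is gained by disrupting this phase. Following [15], we treat the cryptography as ideal and analyze the game that follows a successful commitment.

### 4.2 Three Settlement Rules

The first valid informing transaction aborts the run and causes all deposits to be confiscated. If nobody informs, the players exchange shares off-chain in the *reveal phase*. If one of them publishes $x$ by the reveal deadline, then $x$ is delivered *on time* and the deposits are returned. If the deadline is missed, the deposits are confiscated.

Our three services differ in how they settle confiscated coins. Every reward is credited at once to the EOA that issued the relevant transaction, and is paid when the run ends. Confiscated coins that are not awarded are burned.

**Burn.** The informant receives $n+\beta$. A missed deadline is a timeout, and nothing is awarded. With $\beta=0$ and $t=2n/3$, these are the payments of [15].

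**Rescue.** Here $t=W$, and the informant receives $n+\beta$. A missed deadline opens a *rescue phase* with bounty

$$
b=\frac{n-W+\gamma}{2W}.
$$

A rescue transaction contains a list of shares. The service records each valid share that is new, and credits the issuer $b$ for each one that is among the first $2W$ recorded. After a transaction that brings the number of recorded shares above $W$, the service closes the phase, interpolates $x$ and delivers it. If this has not happened by a second deadline, the run times out. Credited bounties are paid in either case.

**Draw.** Here $t=2W$, and a missed deadline is a timeout. The informant receives no direct reward. Instead, every abort is followed by one round in which each EOA may submit an entry by a direct call. An entry is a nonnegative integer smaller than the number of EOAs.

Suppose there are $k\ge1$ entries, numbered $0,\dots,k-1$ in log order, and that their sum is $\sigma$. The issuer of entry $\sigma\bmod k$ wins. The prize is $n+\beta$ after informing and $n+\gamma$ after a timeout.

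### 4.3 Design Rationale

The pledge builds on an observation of [15]: a player cannot bind herself to share a reward, and can credibly promise only her external coins. Raising the informing reward therefore makes betrayal more attractive without making accomplices easier to pay. Once the reward contains the pot, it grows as fast as the profit from stealing.

A pledged pot also leaves no illicit profit after informing, so the threshold can be lowered to $W$. Causing a timeout then requires withholding almost all shares. Under the rescue rule, the owner of every withheld share must be compensated for a bounty that she could have claimed. At most $2W$ bounties are ever paid, but at least $n-W$ must be outbid. Missing the deadline just to collect bounties does not pay either, because the few recipients cannot compensate everyone else for their deposits.

Under the draw, any player can win the whole prize once the other entries are fixed. A coalition that aborts must therefore compensate all but one of its members for not winning. The choice $t=2W$ ensures that no single player can cause an abort, even by sending her shares to an honest informant.

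## 5 Game-Theoretic Analysis

### 5.1 Preliminaries – Game Theory

For a game $\Gamma$, a strategy vector $s$ and a set $K$ of players, let $\Gamma/s_{-K}$ be the game among $K$ in which everyone else plays according to $s$.

**Definition 2 (CPNE [1]).** A vector $s$ is *self-enforcing* if $s_K$ is a CPNE of $\Gamma/s_{-K}$ for every nonempty proper subset $K$ of the players. This is vacuous in a one-player game. A vector is a *CPNE* if it is self-enforcing and no self-enforcing vector is strictly better for all players.

Fix a vector $s^*$. A *deviation* by a nonempty coalition $C$ is a vector $s=(s_C,s^*_{-C})$. It is *profitable* if every member of $C$ is strictly better off than in $s^*$. It is *stable* if no member of $C$ can gain by a further unilateral change. We use the following form of an observation in [15].

**Observation 1.** *If a finite game has no deviation from $s^*$ that is both profitable and stable, then $s^*$ is a CPNE.*

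*Proof.* We show by induction on $|K|$ that $s^*_K$ is a CPNE of $\Gamma/s^*_{-K}$. If $|K|=1$, a best response exists and is stable, so it is not profitable. If $|K|>1$, then $s_K^*$ is self-enforcing by induction. Every self-enforcing vector of $\Gamma/s^*_{-K}$ is stable, by the definition applied to singletons, and so is not profitable. ∎

### 5.2 The Players' Game

The game $\Gamma$ is finite. Players first choose their side contracts. Each phase then consists of rounds, with at least two in the pending phase and at least two in the reveal phase. In each round the players simultaneously send private messages and transactions. A pure strategy may depend on everything the player has seen. As in [15], play and payoffs depend on who knows $x$, but not on its value.

The *default strategy* uses no side contracts or opt-in channels, and sends no messages in the pending phase. It informs whenever possible. It broadcasts the player's shares at the start of the reveal phase, and publishes $x$ once she can compute it. It submits all her shares in a rescue phase and enters $0$ in a draw. From now on $s^*$ is the default strategy vector.

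Following [15], we write $u_i=z_i+y_i+w_i$.

- **Application's coins.** The illicit profits $z_i$ are nonnegative. They are otherwise arbitrary, subject to Definition 1. We write $Z=\sum_i z_i$.
- **External coins.** The net transfers satisfy $y_i\ge-e_i$ and $\sum_i y_i\le0$. A player without side contracts has $y_i\ge0$.
- **Service's coins.** After on-time delivery, $w_i\ge0$ and $\sum_iw_i\le n$, and a player without side contracts has $w_i\ge a_i$. In every other run, $w_i$ is the sum of the rewards credited to $i$.

**Claim 1.** *If $W\le t<n$, then $s^*$ satisfies secrecy and robustness, and $u_i(s^*)=a_i$ for all $i$.*

*Proof.* No player holds more than $W\le t$ shares during the pending phase, and all shares are broadcast afterwards. Thus $z=0$ by CU4. Without side contracts, the bounds above force $y_i=0$ and $w_i=a_i$. ∎

### 5.3 Analysis

We consider three parameter settings. Each of them includes the condition

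$$
P_{\rm st}\le n+\beta-W. \tag{2}
$$

| Setting | Rule | Threshold and wealth | After informing | After a timeout |
|---|---|---|---|---|
| (a) | Burn | $W\le t<n$ | $P_{\rm inf}\le t+1-W$ | $P_{\rm to}\le n-t$ |
| (b) | Rescue | $t=W$, $\;4W^2\le n$ | $P_{\rm inf}\le 1$ | $P_{\rm to}<b(n-W)-n(W-1)$ |
| (c) | Draw | $t=2W$, $\;3W<n$ | $P_{\rm inf}\le n+\beta-W$ | $P_{\rm to}\le(M-3)(n+\gamma-W)$ |

The following lemmas are proved in Appendix A. The first treats runs that deliver $x$, whether or not it has leaked.

**Lemma 1.** *In all three settings, no deviation in which $x$ is delivered is both profitable and stable.*

The other two treat runs that abort.

**Lemma 2.** *In settings (a) and (b), no deviation that ends in informing or a timeout is both profitable and stable.*

**Lemma 3.** *In setting (c), no deviation that ends in informing or a timeout is stable.*

**Theorem 1.** *Assume (1), and let the application obey the bounds $(P_{\rm st},P_{\rm inf},P_{\rm to})$. In each of the settings (a), (b) and (c), $s^*$ is a pure-strategy CPNE of $\Gamma$ and satisfies secrecy and robustness.*

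*Proof.* Every run ends in delivery, informing or a timeout. By Lemmas 1–3, no deviation is both profitable and stable. Observation 1 and Claim 1 complete the proof. ∎

**Remark.** The proof for setting (a) applies unchanged to the three-stage game of [15]. Taking $W=n/3$, $t=2n/3$ and $\beta=0$ recovers their theorem, with the stealing bound $P_{\rm st}$ raised from $n/3$ to $2n/3$.

A *pot application* holds $J$ coins, and all illicit profits and forfeited pledges come out of these coins. It pledges $\beta=J$. After a timeout it distributes a specified *refund* by any rule it likes, and burns whatever remains.

**Corollary 1.** *Assume (1). For a pot application with any $J\geq 0$, $s^*$ is a pure-strategy CPNE in each of the following cases.*

1. *The rule is burn with $t=W$ and $\gamma=0$, and the refund is at most $n-W$.*
2. *The rule is rescue, $4W^2\le n$, $\gamma=\frac{2W}{n+W}J$, and the refund is $J-\gamma$.*
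3. *The rule is draw, $3W<n$, $\gamma=\frac{J}{M-2}$, and the refund is $J-\gamma$.*

*One may instead take $\gamma=0$ and refund the whole pot if $J<\frac{(n-W)^2}{2W}-n(W-1)$ in case 2, or if $J\le(M-3)(n-W)$ in case 3.*

*Proof.* The application obeys the bounds $P_{\rm st}=J$ and $P_{\rm inf}=0$, with $P_{\rm to}$ equal to the refund. Condition (2) holds because $\beta=J$. It remains to check the timeout condition, which is immediate in case 1 and for the full refunds.

In case 2 we have $J-\gamma=(n-W)\gamma/(2W)$, so the condition reduces to $(n-W)^2>2nW(W-1)$. This holds because $(n-W)^2>n^2-2nW\ge 4nW^2-2nW$.

In case 3 we have $J-\gamma=(M-3)\gamma\le(M-3)(n+\gamma-W)$. ∎

## 6 Upper Bounds for General Sources

We now allow any protocol, access structure and payment rule. A *general source* is a commit-reveal protocol with a default strategy vector $s^*$ that induces a finite game and has the following properties.

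- **G1 (Correctness).** Under $s^*$ secrecy holds and the run is *regular*: $x$ is delivered without informing or forfeiture, and each player is paid exactly her deposit.
- **G2 (No time-locks).** Suppose $x$ is delivered in a run in which all players outside a set $A$ are silent after the commitment. Then $x$ can be computed at once from the public data and the private states that $A$ holds after the commitment.
- **G3 (Budget).** The service's payments to players are nonnegative and total at most $n+\beta$. At most one player receives more than $n+\gamma$, and this happens only after informing.

G2 says that a set of players who can finish the protocol alone can also simulate it in advance. Without pledges, G3 only says that the service pays out of the deposits. The source of [15] and our three sources are general sources.

A source *sustains* given bounds if $s^*$ is a CPNE for all holdings satisfying (1), all side contracts and channels, and all illicit profit functions $z$ that obey these bounds.

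To refute a CPNE we need a deviation that is itself self-enforcing, and we must find it without knowing the protocol. The next lemma lets us borrow this property from the assumed equilibrium. Inequalities between vectors are coordinatewise.

**Lemma 4.** *Let two games have the same players and strategy sets, and payoff vectors $u$ and $u'$. Let $c$ be a vector such that every $\sigma$ satisfies either $u(\sigma)=u'(\sigma)$, or both $u(\sigma)\le c$ and $u'(\sigma)\le c$. If $u(\sigma)>c$, then $\sigma$ is self-enforcing in one game exactly when it is self-enforcing in the other.*

**Theorem 2.** *If a general source sustains $(P_{\rm st},P_{\rm inf},P_{\rm to})$ for the wealth bound $W<n$, then:*

1. *(i) $P_{\rm st}\le n+\beta-W$, provided that coins are divisible;*
2. *(ii) $P_{\rm to}\le M(n+\gamma)$;*
3. *(iii) if $\beta=0$, $n\le3W$ and all three bounds equal $P$, then $P\le\lceil(n-W)/2\rceil$.*

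Both statements are proved in Appendix A. With indivisible coins, the proof of (i) rules out $P_{\rm st}\ge n+\beta-W+M-1$.

**Corollary 2.** *With divisible coins and no pledge, the largest $P$ such that some general source sustains $(P,P,P)$ is $n-W$ if $3W<n$, and $\lceil(n-W)/2\rceil$ if $W<n\le 3W$.*

*Proof.* The upper bounds are parts (i) and (iii) of Theorem 2. If $3W<n$, then $M\ge4$, and setting (c) allows $P=n-W$. Otherwise let $P=\lceil(n-W)/2\rceil$ and use setting (a) with $t=n-P$. Its conditions hold because $1\le P\le n-W$ and $2P\le n-W+1$. ∎

Refunding a fraction $\rho$ of a pot $J$ under an arbitrary refund rule requires $P_{\rm to}\ge\rho J$ and leaves $\gamma\le(1-\rho)J$. Part (ii) then gives

$$
\rho\le\frac{M}{M+1}\Big(1+\frac nJ\Big),
$$

which yields the limits on refunds stated in Section 1.2.

## 7 Practical Considerations

**Cost.** Apart from locking and releasing the pledge, an honest run is the same as in [15]. A rescue phase needs only $W+1$ shares to be verified on-chain. We have not implemented the services, and we analyze only single-shot sources.

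**Simultaneity.** Under the burn and rescue rules, the further deviations used in our proofs earn a reward that depends only on earlier transactions. They remain available if other players can react within a round. The draw is different, since a player who sees all other entries can always win it. We regard the draw as determining what the model permits, and do not propose it for deployment.

**Randomization.** We make no claim for mixed strategies or for a random transaction order. Under a random order, risk-neutral players could pool their shares and gamble on who informs first. This concern already applies to [15], and a large pledge makes it more serious.

**Exposure of the pot.** Gamblers lose a pledged pot if informing occurs. This does not happen in equilibrium, but players who accept a loss could cause it, and a low threshold makes that easier. Setting (a) allows any $t\ge W$, at the price of capping refunds at $n-t$.

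## 8 Related Work

**EVR and informing.** The model, the informing mechanism, the fact that rewards cannot be bound by side contracts, and Observation 1 are due to Yakira et al. [15], who build on [16]. The first two cases in the proof of Lemma 2 adapt their accounting to a general threshold. Making disclosure more valuable than exploitation is also a principle of bug bounty design [3].

**Collusion in threshold cryptography.** Kelkar et al. [8] study whistleblowing against colluders who penalize defectors through contracts. They show that unconditional security is impossible, and give a protocol for bounded collusion deposits. Gong et al. [6] design reporting mechanisms for verifiable secret sharing. Dziembowski et al. [4] obtain evidence of collusion even against secure computation, which our model excludes. Lin et al. [9] compute the penalties that deter a leak when a coalition acts as a single player. Our bounds can exceed the collateral because coalition members can betray one another.

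**Bounties and quadratic security.** Paying a defector out of the other players' deposits to obtain quadratic bribery resistance was proposed in [2] and analyzed by Mouallem et al. [12]. Our rescue rule uses this idea, and Theorem 2(ii) adapts their upper bound to self-enforcing coalitions. In their setting one alert defeats the attack. Here a published share need not defeat it, and the attackers can collect bounties themselves. Marsh and Ranchal-Pedrosa [10] give tight bounds for completion bounties in threshold systems without deposits.

**Modulo games.** The draw is the standard device of implementation theory for removing unwanted pure equilibria [11, 13]. Jackson [7] criticized such devices, and his objections apply to it.

**Delay functions.** Sources based on delay functions violate G2 and are not covered by our upper bounds. Shang and Chen [14] study their economic security.

## 9 Conclusion

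In the pure-strategy model of [15], with divisible coins and no time-locks, $n$ unit deposits protect exactly $n-W$ coins when $W<n/3$, and exactly $\lceil(n-W)/2\rceil$ coins otherwise. An application that pledges its pot and limits its refunds can run a jackpot of any size on the same deposits. It remains open whether the rescue rule's factor of two can be removed without a draw, and which guarantees survive when players randomize.

## A Formal Proofs

For Lemmas 1–3, fix a deviation $s$ by a coalition $C$, and write $v_j=z_j+y_j$. We use four facts.

**F1.** *In every strategy vector, $v_j\ge-e_j\ge a_j-W$.* This follows from the payoff bounds and (1). In particular, a player whose rewards total $r>0$ has payoff at least $r-e_j$.

**F2.** *We have $\sum_{j\in C}v_j\le Z$.* Indeed, $\sum_{j\in[N]}v_j\le Z$, and players outside $C$ have $v_j\ge0$.

**F3.** *If player $f$ learns $x$ in the pending phase, then $a(C\cup\{f\})\ge t+1$.* Players outside $C$ send nothing in that phase before informing occurs. Hence everything $f$ knows derives from public data and the shares of $C\cup\{f\}$.

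**F4.** *If the reveal deadline is missed, then $a(C)\ge n-t$.* Otherwise the players outside $C$ broadcast at least $t+1$ shares, and one of them publishes $x$ on time.

**Lemma 1 (restated).** *In all three settings, no deviation in which $x$ is delivered is both profitable and stable.*

*Proof.* Suppose that $s$ is profitable and delivers $x$. If delivery is on time, every $i\notin C$ has $w_i\ge a_i$, so $\sum_{j\in C}w_j\le a(C)$. If $x$ is rescued, then by F4

$$
\sum_{j\in C}w_j\le 2Wb=n-W+\gamma\le a(C)+\gamma .
$$

Together with F2, this gives

$$
\sum_{j\in C}(u_j-a_j)\le\begin{cases}Z&\text{if delivery is on time,}\\ Z+\gamma&\text{if $x$ is rescued.}\end{cases}\tag{3}
$$

*Case 1: secrecy holds.* Then $Z=0$ by CU4. If delivery is on time, (3) contradicts profitability. So $x$ is rescued, and we are in setting (b).

Let $B$ be the set of members of $C$ who receive a bounty. Every rewarded transaction records a new share, and the phase closes once more than $W$ shares are recorded. Hence $|B|\le W+1$. Members of $C\setminus B$ have $v_j=u_j>a_j$, and members of $B$ have $v_j\ge a_j-W$. By F2 and F4,

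$$
0=Z\ge a(C)-|B|W\ge n-W-(W+1)W>0,
$$

where the last inequality uses $n\ge4W^2$. This is a contradiction.

*Case 2: secrecy breaks.* Some player $f$ knows $x$ while she can still inform. Since $x$ is delivered, nobody informs. A default player would have done so, and therefore $f\in C$. As $a_f\le W\le t$, F3 shows that $C$ has another member.

By (3) and CU3, the gains of the members of $C$ sum to at most $P_{\rm st}$. Each gain is positive, so by (2) and (1),

$$
u_f<a_f+P_{\rm st}\le a_f+n+\beta-W\le n+\beta-e_f .
$$

Let $f$ change her strategy and inform in the last pending round. The transactions that precede hers are unchanged, so she is the informant. Under the burn and rescue rules she is credited $n+\beta$. Under the draw, the other players' entries after this history are fixed by their pure strategies. She chooses her own entry so that the sum selects it, and again receives $n+\beta$. By F1 her new payoff is at least $n+\beta-e_f>u_f$. Thus $s$ is not stable. ∎

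**Lemma 2 (restated).** *In settings (a) and (b), no deviation that ends in informing or a timeout is both profitable and stable.*

*Proof.* Suppose that $s$ is profitable and stable.

*Case 1: informing.* Let $f$ be the informant, who need not belong to $C$, and let $D=C\setminus\{f\}$. By F3, $a(D)\ge t+1-a_f\ge1$, so $D$ is nonempty. Its members receive no reward, and hence have $v_j=u_j>a_j$. By F1 and F2,

$$
t+1-a_f\le a(D)<\sum_{j\in D}v_j\le P_{\rm inf}+e_f .
$$

Thus $P_{\rm inf}>t+1-W$, contrary to both settings.

*Case 2: a timeout under the burn rule.* No rewards are paid. By F4 and F2,

$$
n-t\le a(C)<\sum_{j\in C}v_j\le P_{\rm to},
$$

contrary to setting (a).

*Case 3: a timeout under the rescue rule.* At most $W$ shares are recorded, and they include all shares of the players outside $C$. Let $h_j\le W$ be the number of $j$'s own shares that are never recorded. Then $\sum_{j\in C}h_j\ge n-W$.

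We claim that $v_j\ge bh_j-e_j$ for every $j\in C$. If $h_j=0$, this is F1. Otherwise let $j$ add one transaction in the last rescue round, ordered after all her other transactions, that contains these $h_j$ shares.

Everything executed before this transaction is as in $s$. So she keeps her earlier credits $w_j$, the phase is still open, and at most $W$ shares have been recorded. Her $h_j$ shares are new and are among the first $2W$. She is therefore credited a further $bh_j$, which later transactions cannot revoke. By F1 her new payoff is at least $w_j+bh_j-e_j$. Stability gives $w_j+v_j\ge w_j+bh_j-e_j$, which proves the claim.

Finally, $|C|\le n$ and $e_j\le W-1$. Summing the claim over $C$ and using F2 gives

$$
P_{\rm to}\ge Z\ge b(n-W)-n(W-1),
$$

contrary to setting (b). ∎

**Lemma 3 (restated).** *In setting (c), no deviation that ends in informing or a timeout is stable.*

*Proof.* Let $m=|C|$, so that $a(C)\le mW$. After informing, F3 gives $a(C)\ge t+1-W=W+1$, and hence $m\ge2$. After a timeout, F4 gives $a(C)\ge n-2W$, and hence $m\ge M-2$. In both cases $a(C)>W$.

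Suppose that $s$ is stable, and let $R$ be the prize. At least $m-1$ members of $C$ do not win. Any such member $j$ can win by changing or adding one entry. Indeed, if there are then $k$ entries, her choices $0,\dots,k-1$ realize every residue of the sum modulo $k$. By F1 and stability, $v_j=u_j\ge R-e_j$.

Apply this bound to $m-1$ members, and F1 to the remaining one. By F2 and (1),

$$
Z\ge(m-1)R-\sum_{j\in C}e_j\ge(m-1)R-mW+a(C)>(m-1)(R-W).
$$

After informing, this gives $Z>n+\beta-W\ge P_{\rm inf}$. After a timeout, it gives $Z>(M-3)(n+\gamma-W)\ge P_{\rm to}$. Both contradict CU2. ∎

**Lemma 4 (restated).** *Suppose that every $\sigma$ satisfies either $u(\sigma)=u'(\sigma)$, or both $u(\sigma)\le c$ and $u'(\sigma)\le c$. Then a vector $\sigma$ with $u(\sigma)>c$ is self-enforcing under $u$ exactly when it is self-enforcing under $u'$.*

*Proof.* Call a vector *high* if its payoffs exceed $c$ in every coordinate in at least one of the games. By hypothesis, a high vector has the same payoffs in both. We prove by induction on the number of players that the games agree on which high vectors are self-enforcing, and on which are CPNEs.

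Let $\sigma$ be high, and let $K$ be a nonempty proper subset of the players. The two games obtained by fixing $\sigma_{-K}$ satisfy the hypothesis with $c_K$, and $\sigma_K$ is high in them. By induction, $\sigma_K$ is a CPNE of both or of neither. Hence the original games agree on whether $\sigma$ is self-enforcing. With one player this agreement is vacuous.

A vector that is strictly better than $\sigma$ for all players in either game is also high. It therefore has the same payoffs in both games, and is self-enforcing in both or in neither. So the games also agree on whether $\sigma$ is a CPNE. ∎

**Proof of Theorem 2.** In all three parts, the players have no external coins and there are no side contracts.

*(i)* Suppose that $P_{\rm st}>n+\beta-W$. Take $M\ge2$ players with $a_1=W$, and choose $\varepsilon>0$ such that $n+\beta-W+(M-1)\varepsilon\le P_{\rm st}$.

Give every other player an opt-in channel on which she can hand her private state to player 1 at the start of the pending phase. Call a run *corrupt* if player 1 listens, all other players hand over their states, and the run is regular. In a corrupt run let $z_1=n+\beta-W$ and $z_j=\varepsilon$ for $j\ne1$. In every other run let $z=0$. Secrecy breaks in a corrupt run by G1 and G2, so these profits obey the bounds.

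Let $s$ be the vector in which player 1 listens, the others hand over their states, and all run the default protocol as if no handover had occurred. The resulting run is corrupt. Thus $u_1(s)=n+\beta$ and $u_j(s)=a_j+\varepsilon$ for $j\neq1$, so everyone strictly prefers $s$ to $s^*$. Moreover, by G3, no vector gives player 1 more than $n+\beta$.

Assume that $s^*$ is a CPNE. We show by induction on $|K|$ that $s_K$ is a CPNE of $\Gamma/s_{-K}$ for every nonempty proper subset $K$. By induction, $s_K$ is self-enforcing in that game. Suppose that some self-enforcing $\sigma$ is strictly better for all members of $K$. Then $1\notin K$.

Compare $\Gamma/s_{-K}$ with $\Gamma/s^*_{-K}$. Only player 1 observes handovers, and her behavior in the protocol ignores them in both games. Each strategy vector of $K$ therefore produces the same payments from the service in both games. The payoffs differ only when the run in the first game is corrupt. In that case they are $a_j+\varepsilon$ in the first game and $a_j$ in the second.

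Lemma 4 thus applies with $c_j=a_j+\varepsilon$. It shows that $\sigma$ is self-enforcing in $\Gamma/s^*_{-K}$, where it also gives every $j\in K$ more than $a_j$. This contradicts the assumption that $s^*$ is self-enforcing, and completes the induction.

Hence $s$ is self-enforcing and strictly better than $s^*$ for everyone, so $s^*$ is not a CPNE.

*(ii)* Suppose that $P_{\rm to}>M(n+\gamma)$. Take $M$ players, and let $s$ be the vector in which all are silent after the commitment. Nobody informs in $s$. Nor is $x$ delivered, since G2 with $A=\emptyset$ would then contradict G1. So the run is a timeout.

Let $z_j=P_{\rm to}/M$ for all $j$ if no player sends a transaction after the commitment, and let $z=0$ otherwise. Then $u_j(s)>n+\gamma>a_j$ for all $j$.

Consider a change of strategies by any nonempty set $K$. If there are still no transactions, the payoffs are unchanged. Otherwise $z=0$, and we claim that some member of $K$ receives at most $n+\gamma$. If $|K|\ge2$, this follows from G3. If $|K|=1$, the single player cannot inform, because the others are silent and by G1 she cannot compute $x$ alone. So G3 applies again.

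No set of players can therefore make all its members better off than in $s$. By induction on the size of the set, $s$ is self-enforcing. Hence $s^*$ is not a CPNE.

*(iii)* Suppose that $P>\lceil(n-W)/2\rceil$. Let

$$
a_1=\lceil(n-W)/2\rceil,\qquad a_2=\lfloor(n-W)/2\rfloor,\qquad a_3=W,
$$

omitting player 2 if $a_2=0$. These holdings satisfy (1) because $n\le3W$. Consider the run in which player 1 is silent and the others follow the default strategy.

If $x$ is not delivered in this run, let $z_1=P$ whenever robustness breaks, with all other illicit profits zero. Player 1 then gains by staying silent.

If $x$ is delivered, G2 shows that $x$ can be computed from the states of the other players. By G1 player 3 cannot compute it alone, so player 2 is present. Let $z_2=P$ whenever secrecy breaks, with all other illicit profits zero. Player 2 then gains by sending her state to player 3 over an ordinary private channel.

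In either case the profits obey the bounds $(P,P,P)$, and $s^*$ is not even a Nash equilibrium. ∎
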